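# The exact regularity class of maximized Hamiltonians in Caputo fractional optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximized Hamiltonian of optimal control problems with a Caputo state equation of order $0<\alpha<1$, a Riemann–Liouville cost of order $\beta\ge\alpha$ and locally Lipschitz data. In the classical theory this function is absolutely continuous, and it is constant for autonomous problems. Bergounioux and Bourdin asked what remains true in the fractional case. We prove that, on compact subintervals of the open time interval, the maximized Hamiltonians are exactly the functions of Strichartz's space, those with a derivative of order $\alpha$ of bounded mean oscillation. For each $(\alpha,\beta)$, all of them occur along unique optimal solutions of one problem with ten inputs, polynomial in the state, the control and the time. Only one initial coordinate and the scale of the multiplier have to vary. The same holds for an autonomous problem with $\mathcal C^1$ data. We also construct an autonomous polynomial problem whose maximized Hamiltonian can be nowhere differentiable on an interval, and whose unique optimal control can have any measurable function with values in $[-1,1]$ as a component.

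**Key words.** Optimal control; Caputo derivative; Pontryagin maximum principle; Hamiltonian continuity; bounded mean oscillation; regularity of optimal controls.

**AMS subject classifications.** 49K15; 49N60; 26A33; 34A08; 42B35.

## 1. Introduction

The classical Pontryagin maximum principle (PMP) comes with a regularity statement. An optimal control may be only measurable, but for $\mathcal C^1$ data the Hamiltonian evaluated along an extremal, called the *maximized Hamiltonian* $\mathcal H$, is absolutely continuous and satisfies $\dot{\mathcal H}=\partial_tH$. This yields conservation of energy for autonomous problems and the transversality condition for a free final time.

Analytic data can also impose regularity on the control. For analytic control-affine systems with one input, Sussmann [10] proved that a reachable point can be reached by a control which is analytic on an open dense set of times. He also showed that this fails for $\mathcal C^\infty$ systems.

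**1.1. Hamiltonian continuity in a fractional context.** Bergounioux and Bourdin [1] proved a Filippov existence theorem and a PMP for general Caputo problems. In [1, Section 5.1] they raise the question of a fractional version of the absolute continuity of $\mathcal H$, with a view to free final time problems.

Constancy of $\mathcal H$ is not to be expected. This already appears in the work of Frederico and Torres [6] on fractional conservation laws, and in the Zermelo example of [1, Section 4.2] the function $\mathcal H$ is unbounded near the final time. These observations leave open how irregular $\mathcal H$ can be inside the time interval. We know of no earlier description of the functions that occur.

**1.2. Contributions of the present paper.** The answer is given by the BMO–Sobolev space $\mathcal S^\alpha$ of Strichartz [9]. Let $0<\alpha<1$ and $\beta\geq\alpha$.

(i) For locally Lipschitz data, $\mathcal H$ belongs to $\mathcal S^\alpha$ away from the final time (Theorem 3.1). In particular it is locally $\alpha$-Hölder continuous there.

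(ii) Nothing more is true on compact subintervals of the open time interval. One time-dependent polynomial problem, with a variable initial condition, produces every function of $\mathcal S^\alpha$. So does one autonomous problem with $\mathcal C^1$ data (Theorem 3.2).

(iii) On the same subintervals, one autonomous polynomial problem produces every function with a bounded right Caputo derivative. Some of these functions are nowhere differentiable (Section 4).

(iv) In these problems, two of the ten components of the unique optimal control can be prescribed arbitrarily in $[-1,1]$. Thus measurability is all that the existence theorem of [1] can assert, even for autonomous polynomial data.

Item (i) is a short envelope argument, and most of the work lies in the converse. Three ideas are borrowed. Our decomposition of $\mathcal S^\alpha$ is a version of the Fefferman–Stein decomposition of BMO [5]. Storing an infinite sequence in one real frequency is a device from the theory of universal differential equations [2, 3]. That a fractional integral remembers its whole past also underlies the noncontrollability results of Lü and Zuazua [7].

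**1.3. Organization of the paper.** Section 2 describes $\mathcal S^\alpha$ in terms of fractional integrals. Section 3 contains the main results, Section 4 two examples, and Section 5 some open questions. The construction is carried out in Appendix A, using two uniqueness lemmas proved in Appendix B.

## 2. Basics on fractional calculus and Strichartz's space

Throughout, $0<\alpha<1$, intervals have positive length, and $C$ is a constant which may change from line to line. In this section $J=[a',b']$ is compact.

**2.1. Left and right fractional integrals.** For $\gamma>0$ we set
$$
\mathrm I^\gamma_{a'+}[q](t):=\int_{a'}^t\frac{(t-s)^{\gamma-1}}{\Gamma(\gamma)}q(s)\,ds,\qquad 
\mathrm I^\gamma_{b'-}[q](t):=\int_t^{b'}\frac{(s-t)^{\gamma-1}}{\Gamma(\gamma)}q(s)\,ds .
$$
These operators are injective on $\mathrm L^1(J)$, and their orders add under composition [8]. The spaces
$$
\Lambda_+(J):=\mathbb R+\mathrm I^\alpha_{a'+}[\mathrm L^\infty(J)],\qquad \Lambda_-(J):=\mathbb R+\mathrm I^\alpha_{b'-}[\mathrm L^\infty(J)]
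$$
consist of the functions with a bounded left, respectively right, Caputo derivative of order $\alpha$. We use the next lemma together with its mirror image for right integrals.

**Lemma 2.1.**

(i) *If $h$ is absolutely continuous on $J$ and $|\dot h(t)|\le C(t-a')^{\alpha-1}$, then $h\in\Lambda_+(J)$. This applies to all Lipschitz functions.*

(ii) *Let $\zeta\in\mathcal C^1(J)$ and $q\in \mathrm L^\infty(J)$. The function $\zeta\,\mathrm I^\alpha_{a'+}[q]-\mathrm I^\alpha_{a'+}[\zeta q]$ is Lipschitz with constant at most $C\|q\|_{\mathrm L^\infty}$. It equals $\mathrm I^\alpha_{a'+}[\mathcal K_\zeta q]$, where $\mathcal K_\zeta$ is linear and $|\mathcal K_\zeta q|\le C\,\mathrm I^1_{a'+}[|q|]$. Here $C$ does not depend on $q$.*

*Proof.* For (i), write $h=h(a')+\mathrm I^\alpha_{a'+}[\mathrm I^{1-\alpha}_{a'+}[\dot h]]$. The inner integral is bounded.

For (ii), the function equals $\int_{a'}^tk(t,s)q(s)\,ds$ with $k(t,s)=(\zeta(t)-\zeta(s))(t-s)^{\alpha-1}/\Gamma(\alpha)$. This kernel vanishes on the diagonal and $|\partial_tk|\le C(t-s)^{\alpha-1}$. By Fubini's theorem the function is $\mathrm I^1_{a'+}[\tilde q]$ with $|\tilde q|\le C\,\mathrm I^\alpha_{a'+}[|q|]$. Take $\mathcal K_\zeta q:=\mathrm I^{1-\alpha}_{a'+}[\tilde q]$. ∎

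**2.2. Strichartz's space.**

**Definition 2.2.** *The space $\mathcal S^\alpha(J)$ consists of the continuous functions $h:J\to\mathbb R$ such that*
$$
\sup_{Q}\ \frac1{|Q|}\iint_{Q\times Q}\frac{|h(t)-h(s)|^2}{|t-s|^{1+2\alpha}}\,ds\,dt<\infty, \tag{2.1}
$$
*where $Q$ runs over the compact subintervals of $J$. The space $\mathcal S^\alpha(\mathbb R)$ is defined in the same way.*

The space $\mathcal S^\alpha(J)$ contains the $\gamma$-Hölder functions for $\gamma>\alpha$. A Lipschitz function of finitely many of its elements is again an element. Moreover (2.1) bounds the mean square oscillation of $h$ on $Q$ by $C|Q|^{2\alpha}$, so $h$ is $\alpha$-Hölder continuous by Campanato's theorem [4].

Let $|D|^\alpha$ and $\mathsf H$ be the Fourier multipliers with symbols $|\xi|^\alpha$ and $-i\operatorname{sgn}\xi$. We rely on two published results.

- (Strichartz [9, Theorem 3.3]) A compactly supported continuous function $h$ belongs to $\mathcal S^\alpha(\mathbb R)$ if and only if $|D|^\alpha h\in\mathrm{BMO}(\mathbb R)$.
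- (Fefferman and Stein [5]) If $q\in\mathrm{BMO}\cap \mathrm L^2$, $\psi\in \mathrm L^2$ and $\psi,\mathsf H\psi\in \mathrm L^1$, then $|\int q\psi|\le C\|q\|_{\mathrm{BMO}}(\|\psi\|_{\mathrm L^1}+\|\mathsf H\psi\|_{\mathrm L^1})$.

**Proposition 2.3.** *We have $\mathcal S^\alpha(J)=\Lambda_+(J)+\Lambda_-(J)$.*

*Proof.* Let $\mathrm I^\alpha_\pm$ be the fractional integrals on the whole line. Their symbols are $(\pm i\xi)^{-\alpha}$.

Extend $q\in \mathrm L^\infty(J)$ by zero. Given $Q\subset J$, let $q_1:=q\mathbf 1_{3Q}$, where $3Q$ is the concentric interval of triple length. By Plancherel's theorem, the double integral in (2.1) for $\mathrm I^\alpha_+[q_1]$, even taken over $\mathbb R^2$, is $C\|q_1\|^2_{\mathrm L^2}\le C|Q|$. The derivative of $\mathrm I^\alpha_+[q-q_1]$ is bounded on $Q$ by $C|Q|^{\alpha-1}$, so this function also contributes at most $C|Q|$. Hence $\Lambda_+(J)\subset\mathcal S^\alpha(J)$, and by symmetry $\Lambda_-(J)\subset\mathcal S^\alpha(J)$.

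Conversely, let $h\in\mathcal S^\alpha(J)$. After subtracting an affine function we may assume that $h(a')=h(b')=0$, and we extend $h$ by zero. Since $h$ is $\alpha$-Hölder continuous,
$$
|h(t)|^2\int_{\mathbb R\setminus J}|t-s|^{-1-2\alpha}\,ds\le C\qquad(a'<t<b').
$$
Thus $h\in\mathcal S^\alpha(\mathbb R)\cap \mathrm H^\alpha(\mathbb R)$, and $|D|^\alpha h\in \mathrm{BMO}\cap \mathrm L^2$.

Let $\chi\in\mathcal C_c^\infty(a',b')$ have mean zero. The functions $\psi_\pm:=\mathrm I^\alpha_\pm[\chi]$ are bounded and $O(|t|^{\alpha-2})$, hence integrable. With $\psi:=|D|^{-\alpha}\chi$, the symbols give
$$
\psi_\pm=\cos(\alpha\pi/2)\,\psi\pm\sin(\alpha\pi/2)\,\mathsf H\psi .
$$
Both coefficients are nonzero, so
$$
\Big|\int h\chi\Big|=\Big|\int (|D|^\alpha h)\,\psi\Big|\le C\big(\|\psi_-\|_{\mathrm L^1}+\|\psi_+\|_{\mathrm L^1}\big).
$$
The Hahn–Banach theorem provides $q_\pm\in \mathrm L^\infty(\mathbb R)$ such that $\int h\chi=\int q_+\psi_-+\int q_-\psi_+$ for all these $\chi$. By Fubini's theorem, $\int q_+\psi_-=\int h_+\chi$, where
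$$
h_+(t):=\mathrm I^\alpha_{a'+}[q_+](t)+\int_{-\infty}^{a'}\frac{(t-s)^{\alpha-1}-(a'-s)^{\alpha-1}}{\Gamma(\alpha)}\,q_+(s)\,ds .
$$
The last term is continuous on $J$ and its derivative is $O((t-a')^{\alpha-1})$. So $h_+\in\Lambda_+(J)$ by Lemma 2.1(i). In the same way $\int q_-\psi_+=\int h_-\chi$ with $h_-\in\Lambda_-(J)$. It follows that $h-h_+-h_-$ is constant on $J$. ∎

## 3. Main results and comments

**3.1. Framework, terminology and assumptions.** Let $\beta\ge\alpha$. As in [1], we consider
$$
\text{(OCP)}\quad\begin{cases}
\text{minimize}&\varphi(x(a),x(b))+\mathrm I^\beta_{a+}[F(x,u,\cdot)](b),\\
\text{subject to}&{}_{\rm c}\mathrm D^\alpha_{a+}[x](t)=f(x(t),u(t),t),\quad u(t)\in \mathrm U\ \text{ a.e.},\\
&g(x(a),x(b))\in \mathrm C .
\end{cases}
$$
Here $x\in\mathcal C([a,b],\mathbb R^n)$ and $u\in \mathrm L^\infty([a,b],\mathbb R^m)$. The state equation means $x=x(a)+\mathrm I^\alpha_{a+}[f(x,u,\cdot)]$. We assume that:

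- $\varphi$ and $g$ are $\mathcal C^1$, $\mathrm U$ is closed, and $\mathrm C$ is closed and convex;
- $f$ and $F$ are locally Lipschitz in $(x,u,t)$ and have continuous partial derivatives in $x$.

The only addition to the hypotheses of [1] is the Lipschitz dependence on $t$. The problem is *autonomous* if $f$ and $F$ do not depend on $t$. The Hamiltonian is
$$
H(x,u,p,p^0,t):=\langle p,f(x,u,t)\rangle+p^0\omega(t)F(x,u,t),\qquad \omega(t):=\frac{(b-t)^{\beta-1}}{\Gamma(\beta)} .
$$

By [1, Theorem 3.12], an optimal pair $(x,u)$ has a *multiplier*. This is a nonzero pair $(p,p^0)$, with $p\in \mathrm L^1$ and $p^0\le0$, such that for some $p_b\in\mathbb R^n$ and almost every $t$,
$$
p(t)=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)}p_b+\mathrm I^\alpha_{b-}[\partial_xH(x,u,p,p^0,\cdot)](t), \tag{3.1}
$$
$$
\mathcal H(t):=H(x(t),u(t),p(t),p^0,t)=\max_{v\in \mathrm U}H(x(t),v,p(t),p^0,t). \tag{3.2}
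$$
When $g$ is submersive, a multiplier is also required to satisfy the transversality conditions of [1]. We need them only for a fixed initial point and a free final point, where they reduce to $p_b=p^0\partial_2\varphi(x(a),x(b))$.

**3.2. Regularity of the maximized Hamiltonian.**

**Theorem 3.1.** *Under the assumptions of Section 3.1, let $(x,u)$ be admissible and let $(p,p^0)$, with $p\in\mathrm L^1$, satisfy (3.1) and (3.2). Then $\mathcal H$ has a continuous representative on $[a,b)$, and it belongs to $\mathcal S^\alpha([a,b'])$ for every $b'\in(a,b)$.*

*Proof.* Put $\rho(t):=(b-t)^{\alpha-1}$ and $q:=\partial_xH(x,u,p,p^0,\cdot)$. Since $\beta\ge\alpha$, we have $|q|\le C(|p|+\rho)$. So (3.1) gives $|p|\le C\rho+C\,\mathrm I^\alpha_{b-}[|p|]$. Iterate this inequality $l$ times, with $l\alpha\ge1$. As $\mathrm I^{l\alpha}_{b-}[|p|]$ is bounded, we obtain $|p|+|q|\le C\rho$.

Fix $b''\in(b',b)$. On $[a,b']$, the function $p$ is the sum of $\mathrm I^\alpha_{b''-}[q]$ and a smooth function. By Proposition 2.3, the components of $p$ and of $x$ belong to $\mathcal S^\alpha([a,b'])$.

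Now define
$$
H^*(x,p,t):=\max\{H(x,v,p,p^0,t)\mid v\in \mathrm U,\ |v|\le\|u\|_{\mathrm L^\infty}\}.
$$
This function is Lipschitz on bounded subsets of $\mathbb R^{2n}\times[a,b']$. By (3.2), $\mathcal H(t)=H^*(x(t),p(t),t)$ almost everywhere, and the conclusion follows. ∎

**3.3. Realization of prescribed Hamiltonians.** A *model family* is a family of problems (OCP) on $[0,1]$, indexed by $\theta\in[0,1]$, such that:

- the problems differ only by the fixed initial condition $x(0)=(\theta,0,\dots,0)$;
- the final point is free and $\varphi$ is a polynomial;
- $\mathrm U$ is a compact box in $\mathbb R^{10}$, $f$ is affine in $u$, and $F$ is convex in $u$;
- all trajectories exist on $[0,1]$ and are uniformly bounded.

Each member satisfies the hypotheses of the existence theorem [1, Theorem 3.1].

The family *realizes* a function $h:J\to\mathbb R$ if the following holds for some $\theta$. The problem has exactly one optimal pair, its multiplier has $p^0<0$ and is unique up to a positive factor, and $\mathcal H=h$ on $J$ for a suitable choice of this factor.

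**Theorem 3.2.** *Let $0<\alpha<1$ and $\beta\ge\alpha$. There are three model families (P), (Q) and (Q′), depending only on $\alpha$ and $\beta$, such that for every compact interval $J\subset(0,1)$:*

(i) *(P) is autonomous, has polynomial data, and realizes every $h\in\Lambda_-(J)$;*

(ii) *(Q) has data polynomial in $(x,u,t)$ and realizes every $h\in\mathcal S^\alpha(J)$;*

(iii) *(Q′) is autonomous, has $\mathcal C^1$ data, and realizes every $h\in\mathcal S^\alpha(J)$. Its data are polynomial if $1/\alpha$ is an integer.*

*Moreover, in each family and for every measurable $v:[0,1]\to[-1,1]^2$, there is $\theta$ for which the optimal control is unique and its first two components equal $v$ almost everywhere on $[0,1]$.*

The proof is given in Appendix A. Together, the two theorems give the characterization.

**Corollary 3.3.** *Let $0<\alpha<1$, $\beta\ge\alpha$, and let $J\subset(0,1)$ be a compact interval. For a continuous function $h:J\to\mathbb R$, the following are equivalent.*

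(i) *$h$ is the restriction of a maximized Hamiltonian along an optimal pair of some problem (OCP) on $[0,1]$ satisfying the assumptions of Section 3.1.*

(ii) *$h\in\mathcal S^\alpha(J)$.*

(iii) *$h$ is the sum of a function with bounded left Caputo derivative and a function with bounded right Caputo derivative, both of order $\alpha$.*

*Remark 3.4.* The value $\beta=1$ is allowed. The Hamiltonians of (P) and (Q′) then do not depend on $t$, which is the setting where the classical theory makes $\mathcal H$ constant.

*Remark 3.5.* The final time has to be excluded in Theorem 3.1. In the example of [1, Section 4.2], $\mathcal H(t)$ grows like $(b-t)^{\alpha-1}$.

## 4. Two examples

**4.1. A nowhere differentiable Hamiltonian.** Let $J=[a',b']\subset(0,1)$ and
$$
h(t):=\sum_{k\ge1}k^{-2}2^{-k\alpha}\cos(2^kt).
$$
The integrals $\int_0^Xr^{-\alpha}e^{ir}dr$ are bounded in $X>0$. So the right Caputo derivative $\mathrm I^{1-\alpha}_{b'-}[2^k\sin(2^k\cdot)]$ of $\cos(2^k\cdot)$ is bounded by $C2^{k\alpha}$. Hence $h\in\Lambda_-(J)$, and the autonomous polynomial family (P) realizes $h$.

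We recall the usual argument for lacunary series. Take a Schwartz function $\psi$ with $\hat\psi$ supported in $(1/2,2)$ and $\hat\psi(1)=1$. For every $t$,
$$
\Big|\int\big(h(t+2^{-k}r)-h(t)\big)\psi(r)\,dr\Big|=\tfrac12k^{-2}2^{-k\alpha}.
$$
A pointwise Hölder condition of order $\gamma>\alpha$ at $t$ would make the left side $O(2^{-k\gamma})$, which is impossible. Thus $\mathcal H$ is differentiable at no interior point of $J$, and it has infinite variation on every subinterval of $J$.

**4.2. A Hamiltonian with a cusp.** Let $a'<t_0<b'$. The function $h(t):=\max(t_0-t,0)^\alpha$ is a multiple of $\mathrm I^\alpha_{b'-}[\mathbf 1_{[a',t_0]}]$, so (P) realizes it. The modulus of continuity $O(r^\alpha)$ therefore cannot be improved to $o(r^\alpha)$.

For $t<t_0$, the left Caputo derivative of $h$ is
$$
-\frac{\alpha}{\Gamma(1-\alpha)}\int_{a'}^t(t-s)^{-\alpha}(t_0-s)^{\alpha-1}ds,
$$
which diverges as $t\uparrow t_0$. So $\mathcal H$ need not have a bounded left Caputo derivative, although the state always does.

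## 5. Conclusion

Corollary 3.3 settles the interior regularity of $\mathcal H$ for locally Lipschitz data. The construction leaves three questions open.

- Can autonomous polynomial problems realize all of $\mathcal S^\alpha(J)$ when $1/\alpha$ is not an integer?
- Our extremals are singular and use ten inputs. Does Sussmann's theorem [10] hold for analytic Caputo systems with one input?
- Which functions occur on intervals that contain the initial time?

## Appendix A. Proof of Theorem 3.2

We write $\mathrm I^\gamma:=\mathrm I^\gamma_{0+}$ and $\mathrm D:={}_{\rm c}\mathrm D^\alpha_{0+}$. The Lagrangian will have two parts. The first is a sum of squares which forces two controls $v_1,v_2$ to equal functions stored in $\theta$. The second has zero cost along every admissible pair, but contributes to $\mathcal H$.

**A.1. The three families.** The state of (P) is
$$
x=(\vartheta,c_1,c_2,\tau,\eta,A,B,y_1,y_2)\in\mathbb R^{17},
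$$
where $A,B\in\mathbb R\times\mathbb C\times\mathbb C\simeq\mathbb R^5$ and the other variables are real. The control is
$$
u=(v_1,v_2,\mu,\nu,w_1,w_2)\in \mathrm U:=[-1,1]^2\times[-K,K]^8,
$$
with $\nu\in\mathbb R^5$. The constant $K$ will be large and depend only on $\alpha$.

Set $X:=(-1,\,-2-i,\,-3+i\vartheta)$ and define the following polynomials in the state:
$$
(E^\sharp,Z^\sharp,W^\sharp):=X+A,\qquad (E,Z,W):=(1,1,1)+\tau X+\frac{\tau A-B}{\alpha}.
$$
Write $Z=Z_1+iZ_2$. The state equations are
$$
\begin{gathered}
\mathrm D\vartheta=0,\quad \mathrm Dc_1=1,\quad \mathrm Dc_2=c_1,\quad \mathrm D\tau=\mu,\quad \mathrm D\eta=\tau,\\
\mathrm DA=\nu,\quad \mathrm DB=\tau\nu,\quad \mathrm Dy_j=Ev_j\quad(j=1,2).
\end{gathered}
$$
Let $G:=\sum_{k=1}^6|R_k|^2$, where
$$
\begin{aligned}
R_1&:=(1+\alpha)\eta-c_1\tau,\\
R_2&:=(1-\tau)^2E^\sharp+E,\\
R_3&:=(1-\tau)Z^\sharp+(2+i)Z,\\
R_4&:=E^2W^\sharp-(3E-i\vartheta)E^\sharp W,\\
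R_{4+j}&:=(E^3y_j-2\operatorname{Re}W)^2-w_j(E^8+Z_j^2)\qquad(j=1,2).
\end{aligned}
$$
In all three families the Mayer cost is $(\tau(1)-1)^2$.

- In (P), the Lagrangian is $F:=G-N_2$, where
$$
N_2:=v_2(c_2-\kappa c_1^2),\qquad \kappa:=\frac{\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)} .
$$
- In (Q), we add two states with $\mathrm Dz_1=v_1$ and $\mathrm Dz_2=(1-t)v_1$. The Lagrangian is $F:=G-N_1-N_2$, where
$$
N_1:=(\alpha+\beta)(1-t)z_1-\beta z_2 .
$$
- In (Q′), we replace $t$ in the functions $f$ and $F$ of (Q) by $\Theta(c_1):=|\Gamma(1+\alpha)c_1|^{1/\alpha}$. This function is $\mathcal C^1$. If $1/\alpha$ is an integer we omit the absolute value.

The systems are triangular and affine in $u$, and $F$ is convex in $u$. Hence these are model families.

Along every trajectory, $c_1=t^\alpha/\Gamma(1+\alpha)$ and $c_2=t^{2\alpha}/\Gamma(1+2\alpha)$. So $N_2=0$ and $\Theta(c_1)=t$. A beta integral gives
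$$
(\alpha+\beta)\,\mathrm I^\alpha_{1-}[(1-\cdot)\omega](t)=\frac{\beta(1-t)^{\alpha+\beta}}{\Gamma(\alpha+\beta)}=\beta(1-t)\,\mathrm I^\alpha_{1-}[\omega](t). \tag{A.1}
$$
By Fubini's theorem, (A.1) implies $\int_0^1\omega N_1\,dt=0$ for every $v_1$. In all three families the cost of an admissible pair is therefore
$$
(\tau(1)-1)^2+\int_0^1\omega\, G\,dt\ \ge0. \tag{A.2}
$$

**A.2. Pairs of zero cost.** For $0\le t<1$, put $\sigma:=1/(1-t)$ and $\lambda:=e^{\sigma-1}-1$. Consider the functions of time
$$
E=e^{1-\sigma},\qquad Z=(1-t)^{2+i},\qquad W=E^3e^{i\theta\lambda}, \tag{A.3}
$$
extended by zero at $t=1$. The proof of the next lemma shows that the polynomials $E,Z,W$ take these values along any pair of zero cost. In its statement, and after its proof, the letters refer to (A.3).

**Lemma A.1.** *Let $K$ be large enough, depending only on $\alpha$. Let $\theta\in[0,1]$, let $v_1,v_2:[0,1]\to[-1,1]$ be measurable, and put $\Delta_j:=\mathrm I^\alpha[Ev_j]-2\cos(\theta\lambda)$. Then $(v_1,v_2)$ can be completed to a control of zero cost if and only if*
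$$
E^6\Delta_j^2\le K(E^8+Z_j^2)\quad\text{on }[0,1),\qquad j=1,2. \tag{A.4}
$$
*The completion is unique.*

*Proof.* By (A.2), the cost is zero exactly when $\tau(1)=1$ and all the $R_k$ vanish almost everywhere. Suppose this holds. Lemma B.1, applied to $R_1=0$, gives $\tau(t)=t$. The identity
$$
t\,\mathrm I^\alpha[\nu](t)-\mathrm I^\alpha[s\mapsto s\nu(s)](t)=\alpha\,\mathrm I^{1+\alpha}[\nu](t)
$$
then reads $\tau A-B=\alpha\int_0^tA$. So $(E^\sharp,Z^\sharp,W^\sharp)$ is the ordinary time derivative of $(E,Z,W)$, whose initial value is $(1,1,1)$.

The equations $R_2=R_3=R_4=0$ are now linear differential equations on $[0,1)$, to be solved in this order. Their solution is (A.3). By injectivity of $\mathrm I^\alpha$,
$$
\mu=\frac{t^{1-\alpha}}{\Gamma(2-\alpha)},\qquad \nu=\mathrm I^{1-\alpha}[(\ddot E,\ddot Z,\ddot W)]. \tag{A.5}
$$

Conversely, the functions (A.3) have derivative $X$ at $t=0$. They satisfy $|\ddot Z|\le C$ and $|\ddot E|+|\ddot W|\le C\sigma^4E\le C$, uniformly in $\theta\in[0,1]$. So the controls (A.5) are admissible for large $K$, and they give $\tau=t$ and $R_1=\dots=R_4=0$.

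Finally, $R_{4+j}=0$ means $w_j=E^6\Delta_j^2/(E^8+Z_j^2)$. This function is continuous on $[0,1)$, and it is admissible exactly when (A.4) holds. ∎

**A.3. Storing two controls in one number.**

**Proposition A.2.** *Let $K$ be large enough, depending only on $\alpha$. For all measurable $v_1,v_2:[0,1]\to[-1,1]$, there is $\theta\in[0,1]$ such that $(v_1,v_2)$ satisfies (A.4) and no other pair does.*

*Proof.* For $k\ge1$ let $\sigma_k:=e^{k\pi/2}$, $t_k:=1-1/\sigma_k$ and $\lambda_k:=\lambda(t_k)$. We have
$$
|Z_j|=\sigma^{-2}|\sin(\log\sigma-j\pi/2)|, \tag{A.6}
$$
so $Z_j(t_k)=0$ when $k\equiv j\pmod 2$.

*Uniqueness.* For such $k$, (A.4) gives $|\Delta_j(t_k)|\le\sqrt K\,E(t_k)$. Suppose that two pairs $v$ and $\tilde v$ satisfy (A.4) with the same $\theta$. Then $\mathrm I^\alpha[E(v_j-\tilde v_j)](t_k)=O(E(t_k))$ along $k\equiv j$, and Lemma B.2 gives $v=\tilde v$.

*Choice of $\theta$.* Put $y_j:=\mathrm I^\alpha[Ev_j]$, so that $|y_j|\le1/\Gamma(1+\alpha)<2$. Starting from $\theta_0:=0$, choose $\theta_k\in[\theta_{k-1},\theta_{k-1}+2\pi/\lambda_k]$ such that
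$$
2\cos(\theta_k\lambda_k)=y_j(t_k),\qquad j\equiv k\pmod 2 .
$$
Since $\sigma_{k+1}\ge2\sigma_k$, we have $\lambda_{k+1}\ge\lambda_k(\lambda_k+2)$. Hence $\theta_k$ converges to some $\theta$, and $0\le\theta-\theta_k\le4\pi/\lambda_{k+1}$ for all $k\geq0$. As $\lambda_1>4\pi$, we get $\theta\in[0,1]$. For $k\equiv j$,
$$
|\Delta_j(t_k)|\le\frac{8\pi\lambda_k}{\lambda_{k+1}}\le\frac{8\pi}{\lambda_k+1}=8\pi E(t_k). \tag{A.7}
$$

*Verification of (A.4).* The constants below depend only on $\alpha$. Lemma 2.1(ii) with $\zeta=E$ shows that $y_j-E\,\mathrm I^\alpha[v_j]$ is Lipschitz. Thus
$$
|y_j(t)-y_j(t')|\le C\big(|t-t'|+E(t)+E(t')\big). \tag{A.8}
$$
Fix $t<1$. If $|Z_j|\ge E^3$, then (A.4) holds for $K\ge16$, because $|\Delta_j|\le4$.

Suppose that $|Z_j|<E^3$. By (A.6) there is an integer $k\equiv j$ with $|\log\sigma-k\pi/2|\le\frac\pi2\sigma^2E^3$. Since $\sigma^3E\to0$ as $t\to1$, there is an absolute constant $t_*<1$ such that $t\ge t_*$ implies $k\ge1$ and $|\sigma-\sigma_k|\le E^2$. In that case
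$$
|t-t_k|\le E^2,\qquad E(t_k)\le eE,\qquad|\lambda-\lambda_k|\le eE .
$$
With (A.7) and (A.8), these give $|\Delta_j(t)|\le CE(t)$. The same bound holds for $t\le t_*$, where $E\ge E(t_*)$. So (A.4) holds as soon as $K\ge\max(16,C^2)$. ∎

We now fix $K$. For the value of $\theta$ given by Proposition A.2, Lemma A.1 shows that exactly one control has zero cost. By (A.2) it is the unique optimal control. This proves the last assertion of Theorem 3.2.

**A.4. Computation of the multiplier.** Consider this optimal pair. Since $\tau(1)=1$, transversality gives $p_b=0$. For given $p^0$, the linear Volterra equation (3.1) has at most one solution in $\mathrm L^1$. Indeed, the difference $\delta$ of two solutions satisfies $|\delta|\le C^l\,\mathrm I^{l\alpha}_{1-}[|\delta|]$ for all $l$, so it vanishes. Hence $p^0\ne0$, and the multiplier is unique up to a positive factor. We take $p^0=-1$.

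Along the pair, $G$ and its gradient vanish. For (Q), equation (3.1) is therefore solved by
$$
\begin{aligned}
p_{c_2}&=\mathrm I^\alpha_{1-}[\omega v_2],&\qquad p_{c_1}&=\mathrm I^\alpha_{1-}[p_{c_2}-2\kappa c_1\omega v_2],\\
p_{z_1}&=(\alpha+\beta)\,\mathrm I^\alpha_{1-}[(1-\cdot)\omega],& p_{z_2}&=-\beta\,\mathrm I^\alpha_{1-}[\omega],
\end{aligned}
$$
all other components being zero. For (P), the second line is omitted. By (A.1), $p_{z_1}+(1-t)p_{z_2}=0$.

For (Q′), the only change is that $p_{c_1}$ gains the term $\mathrm I^\alpha_{1-}[q_*]$, where
$$
q_*:=-\Theta'(c_1)\big(p_{z_2}v_1+(\alpha+\beta)\omega z_1\big).
$$
The function $q_*$ is integrable, locally bounded on $[0,1)$, and linear in $v_1$.

Define
$$
\mathcal R[q]:=c_1\,\mathrm I^\alpha_{1-}[q]+\mathrm I^{2\alpha}_{1-}[q]-2\kappa\,\mathrm I^\alpha_{1-}[c_1q].
$$
Substituting $p$ in the Hamiltonian, we find
$$
\mathcal H=\begin{cases}
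\mathcal R[\omega v_2]&\text{for (P)},\\
\mathcal R[\omega v_2]+\omega N_1&\text{for (Q)},\\
\mathcal R[\omega v_2]+\omega N_1+\mathrm I^\alpha_{1-}[q_*]&\text{for (Q}'\text{)}.
\end{cases}\tag{A.9}
$$

**A.5. End of the proof.** Let $J=[a',b']\subset(0,1)$.

**Lemma A.3.** *For every $\ell\in\Lambda_-(J)$ there is a bounded function $q$, compactly supported in $(0,1)$, such that $\mathcal R[q]=\ell$ on $J$.*

*Proof.* The function $\alpha\mapsto\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$ is strictly increasing, because $\Gamma'/\Gamma$ is. It equals $2$ at $\alpha=1$. Hence $2\kappa>1$.

Fix $b''\in(b',1)$ and put $J':=[a',b'']$. Write $\ell=\ell(b')+\mathrm I^\alpha_{b'-}[q_0]$. Extend $q_0$ by zero, and extend the constant $\ell(b')$ from $J$ to a Lipschitz function on $J'$ vanishing at $b''$. Lemma 2.1(i) then gives $q_1\in \mathrm L^\infty(J')$ with $\ell=\mathrm I^\alpha_{b''-}[q_1]$ on $J$.

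For $q\in \mathrm L^\infty(J')$, extended by zero, Lemma 2.1(ii) gives on $J'$
$$
\mathcal R[q]=\mathrm I^\alpha_{b''-}\big[(1-2\kappa)\,c_1\,(q-\mathcal Vq)\big],\qquad \mathcal Vq:=\frac{\mathrm I^\alpha_{b''-}[q]+\mathcal K_{c_1}q}{(2\kappa-1)c_1}.
$$
Since $c_1$ is smooth and positive on $J'$, we have $|\mathcal Vq|\le C\,\mathrm I^\alpha_{b''-}[|q|]$. Thus $\|\mathcal V^l\|\le C^l/\Gamma(1+l\alpha)$, and $\mathrm{Id}-\mathcal V$ is invertible on $\mathrm L^\infty(J')$. Take $q:=(\mathrm{Id}-\mathcal V)^{-1}\big[q_1/((1-2\kappa)c_1)\big]$. ∎

We first find bounded $v_1,v_2$ for which the right side of (A.9) equals $h$ on $J$, without requiring $|v_j|\le1$. For (P) and $h\in\Lambda_-(J)$, take $v_1:=0$ and $v_2:=q/\omega$, with $q$ given by Lemma A.3.

For (Q) and (Q′), let $h\in\mathcal S^\alpha(J)$. By Proposition 2.3 there is $q_+\in \mathrm L^\infty(J)$ such that $h-\mathrm I^\alpha_{a'+}[q_+]\in\Lambda_-(J)$. Set
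$$
v_1:=\frac{q_+}{\alpha(1-t)\omega}\ \text{ on }J,\qquad v_1:=0\ \text{ elsewhere}.
$$
On $J$ we have
$$
\omega N_1=(\alpha+\beta)(1-t)\,\omega\,\mathrm I^\alpha_{a'+}[v_1]-\beta\,\omega\,\mathrm I^\alpha_{a'+}[(1-\cdot)v_1].
$$
By Lemma 2.1(ii), this differs by a Lipschitz function from $\mathrm I^\alpha_{a'+}[\alpha(1-\cdot)\omega v_1]=\mathrm I^\alpha_{a'+}[q_+]$. So $h-\omega N_1\in\Lambda_-(J)$.

The function $\mathrm I^\alpha_{1-}[q_*]$ also belongs to $\Lambda_-(J)$. Indeed, the contribution of $(b',1)$ to this integral is continuous on $J$ and has derivative $O((b'-t)^{\alpha-1})$, so Lemma 2.1(i) applies. In both families, Lemma A.3 now provides a bounded $v_2$ for which (A.9) equals $h$ on $J$.

Finally, choose $L>0$ with $|v_1|,|v_2|\le L$, and let $\theta$ be given by Proposition A.2 for $(v_1/L,v_2/L)$. Formula (A.9) is linear in $(v_1,v_2)$. So the multiplier normalized by $p^0=-L$ gives $\mathcal H=h$ on $J$. ∎

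## Appendix B. Two technical results

Both proofs use the expansion $(1-r)^{\alpha-1}=\sum_{j\ge0}a_jr^j$. Since $\alpha<1$, every $a_j$ is positive.

**Lemma B.1.** *Let $\tau\in \mathrm I^\alpha[\mathrm L^\infty(0,1)]$ satisfy $\mathrm I^\alpha[\tau](t)=t^\alpha\tau(t)/\Gamma(2+\alpha)$ on $[0,1]$. Then $\tau(t)=\tau(1)\,t$.*

*Proof.* We have $|\tau(t)|\le Ct^\alpha$. So $M(z):=\int_0^1t^{-z-1}\tau(t)\,dt$ is holomorphic for $\operatorname{Re}z<\alpha$, is bounded for $\operatorname{Re}z\le\alpha/2$, and tends to $0$ as $z\to-\infty$. For $\operatorname{Re}z>0$ put
$$
\Phi(z):=\int_0^1\frac{r^z(1-r)^{\alpha-1}}{\Gamma(\alpha)}dr=\frac1{\Gamma(\alpha)}\sum_{j\ge0}\frac{a_j}{z+1+j},
$$
$$
S(z):=\int_0^1\frac{\tau(s)}{s}\int_0^s\Big(\frac rs\Big)^z\frac{(1-r)^{\alpha-1}}{\Gamma(\alpha)}\,dr\,ds .
$$
The function $S$ is holomorphic and bounded in this half-plane, and $\Phi(1)=1/\Gamma(2+\alpha)$.

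Multiply the equation by $t^{-z-1-\alpha}$ and integrate over $(0,1)$. Fubini's theorem and the substitution $r=s/t$ give
$$
(\Phi(z)-\Phi(1))\,M(z)=S(z)\qquad(0<\operatorname{Re}z<\alpha).
$$
The series shows that $\Phi$ is nonreal off the real axis, that $\Phi'<0$ on $(0,\infty)$, and that $\Phi(z)\to0$ as $|z|\to\infty$ in the half-plane. So $M$ extends meromorphically to $\mathbb C$, with at most a simple pole at $1$, and it is bounded away from this point.

By Liouville's theorem, $M(z)=C_0/(1-z)$ for some constant $C_0$. This is the transform of $C_0t$, and the Mellin transform is injective. ∎

**Lemma B.2.** *Let $E(t)=e^{-t/(1-t)}$ and $v\in \mathrm L^\infty(0,1)$. Suppose that $\mathrm I^\alpha[Ev](t_k)=O(E(t_k))$ along a sequence $t_k\to1$ in $[0,1)$. Then $v=0$ almost everywhere.*

*Proof.* Put $q(\rho):=(Ev)(1-\rho)$, so that $|q(\rho)|\le Ce^{-1/\rho}$. Let $m_j:=\int_0^1\rho^{\alpha-1-j}q(\rho)\,d\rho$. For every $l\geq1$, as $r\to0^+$,
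$$
\Gamma(\alpha)\,\mathrm I^\alpha[Ev](1-r)=\int_r^1(\rho-r)^{\alpha-1}q(\rho)\,d\rho=\sum_{j<l}a_jm_jr^j+O(r^l).
$$
Indeed, for $\rho\ge2r$ the kernel equals $\sum_{j<l}a_jr^j\rho^{\alpha-1-j}+O(r^l\rho^{\alpha-1-l})$. The region $\rho<2r$ contributes $O(r^l)$ both to the integral and to each $m_j$.

Along $r=1-t_k$, the left side decays faster than every power of $r$. Since $a_j\ne0$, all the $m_j$ vanish.

The function $z\mapsto\int_0^1e^{z/\rho}\rho^{\alpha-1}q(\rho)\,d\rho$ is holomorphic for $\operatorname{Re}z<1$, and its $j$-th derivative at $0$ is $m_j$. It therefore vanishes identically. In the variable $1/\rho$ it is a Laplace transform, so $q=0$. ∎
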